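# How Many Intrusions Can Water Sensors Tell Apart? Dilution and Sensor Placement under Steady, Non-Recirculating Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many contaminant intrusions can be told apart by $m$ sensors that measure concentration to a precision $\gamma$, relative to the strongest source. We assume steady flow without recirculation and complete mixing at junctions, and allow any pipe layout. For sustained releases, we show that the worst-case answer is $\Theta(m/\gamma^2)$ for $m\ge2$, however large the network is. The proof rests on a new inequality for hitting probabilities of acyclic Markov chains.

This yields placement guarantees that are independent of network size, provided the deployed sensors are more sensitive, by a margin $\gamma$, than those of the optimum they are compared with. For every fixed detection threshold in $(0,1)$, the cheapest placement detecting all sustained releases can be approximated within a factor $(1+o(1))\ln(1/\gamma)$ as $\gamma\to0$. The leading constant is optimal unless P = NP. For releases of finite duration observed over $H$ time steps, a budget $O(\log(H/\gamma))$ times larger suffices to match the optimal expected penalty, or the optimal worst-case penalty reduction.

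**Keywords:** Water distribution networks, dilution, Markov chains, approximation algorithms.

## Introduction

Contamination warning systems are usually designed in two stages. A simulator first records which sensor locations detect which intrusions, and when. An optimization algorithm then selects locations from this table.

Krause *et al.* (2008a) showed that the resulting penalty reductions are submodular, so that greedy selection attains a $1-1/e$ fraction of the best reduction. They also showed, by a reduction from set cover, that the remaining penalty cannot be approximated within any factor unless P = NP. The same reduction implies that matching the optimal penalty in polynomial time requires a budget increase that grows logarithmically with the problem size.

These limits treat the table as arbitrary. But the table is produced by flowing water, and streams that have mixed cannot be separated again. Krause *et al.* observe that a sensor may require a minimum concentration in order to respond. This suggests a question: *once concentrations matter, how many different things can $m$ sensors see?*

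If any trace of contaminant is noticed, all $2^m$ detection patterns can occur, since each subset of the sensors can be fed by its own node. In that network, however, the concentrations are exponentially small. We show that at any fixed precision the exponential variety disappears. For steady, non-recirculating flow with complete mixing, our results are as follows.

- The readings that sustained releases produce at $m$ sensors fall into at most $49m/\gamma^2$ classes of diameter $\gamma$. For $m\ge2$ this is tight up to a constant (Theorem 1).
- With travel times, start times and durations, the number of classes is still linear in $m$, and polynomial in $1/\gamma$ and the number $H$ of time steps (Theorem 2).
- If all thresholds are at least $\tau$ and may be lowered by $\gamma\le\tau/2$, all sustained releases can be detected at about $\ln\frac1{\tau\gamma}$ times the optimal cost (Theorem 3). For fixed $\tau$, improving the leading constant is NP-hard (Theorem 4).
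- With a margin $\gamma$, a budget factor $O(\log(H/\gamma))$ matches the best expected penalty, or the best adversarial score, for arbitrary sensor costs and nondecreasing penalties (Theorem 5).

## Related work

Lee and Deininger (1992) regard a node as monitored if a prescribed fraction of the water at some station has passed through it. This is our model of sustained releases, for which they used integer programming. Tracing water backwards from a sensor is a standard simulation technique (Shang *et al.*, 2002). Berger-Wolf *et al.* (2005) and Sela Perelman *et al.* (2016) relate detection and source identification to general covering problems.

The general guarantees for such problems grow with the instance. Greedy covering loses a factor $1+\ln\Delta$, where $\Delta$ is the largest number of scenarios that one sensor detects (Chvátal, 1979). Dilution does not bound $\Delta$, because one sensor can monitor an arbitrarily long main. For adversarial objectives, Krause *et al.* (2008b) enlarge the budget by a factor logarithmic in the largest total score of a single sensor.

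Constant factors are known for set systems of low shallow-cell complexity, through quasi-uniform sampling (Varadarajan, 2010; Chan *et al.*, 2012). Browne and Chang (2026) apply this method to planar graphs, and Bhore *et al.* (2026) use a related condition to exceed $1-1/e$ for maximum coverage. These results do not apply directly here. Our networks need not be planar, and their exact detection tables can be arbitrary set systems. We do adopt Varadarajan's scheme of repeated thinning and repair, in a form that tolerates approximate patterns. Covering with a margin has been studied for geometric objects (Har-Peled and Lee, 2012) and for Hamming balls (Alon *et al.*, 2026).

Our main inequality uses the path-switching argument of Karlin and McGregor (1959) and Lindström (1973). The irreversibility of mixing also underlies the decomposition-separation theorem (Sonin, 2008), which describes the limiting behavior of chains with boundedly many states per step. We are not aware of an earlier bound on the covering number of hitting-probability vectors that is linear in the number of starting states.

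## Sensor placement under dilution

A *mixing network* is a finite set of nodes with weights $W(v,w)\ge0$ such that $\sum_wW(v,w)\le1$ and the arcs $v\to w$ of positive weight form an acyclic graph. Here $W(v,w)$ is the fraction of the water at $v$ that arrives from its upstream neighbor $w$, reduced by any first-order decay. The corresponding pipe has a travel time $\ell(v,w)\ge0$. The layout may contain loops, as long as no water circulates around them. This is automatic when every flow runs from higher to lower head.

A release at node $v$ sets the concentration there to $f(t)\in[0,1]$, where $f(t)=0$ for $t<0$. Every other node $s$ has concentration
$$\chi_s(t)=\sum_wW(s,w)\,\chi_w(t-\ell(s,w)).$$
Consider the random walk that starts at $s$, moves upstream according to $W$, and stops with the remaining probability. Let $L_v$ be its travel time to $v$, with $L_v=\infty$ if it misses $v$. Unrolling the recursion gives $\chi_s(t)=\mathbb E_sf(t-L_v)$, where $f(-\infty)=0$. We call
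$$u_v(s)=\Pr\nolimits_s[\text{the walk visits }v]$$
the *plume* of $v$.

We are given candidate locations $\mathcal S$ with costs $c(s)\ge0$ and detection thresholds $F_s\in(0,1]$, and a finite set $\mathcal I$ of scenarios. All inputs are rational. The scenarios are of one of two kinds.

**Sustained releases.** A scenario is a node $v$ and a strength $\kappa\in[0,1]$. The reading at $s$ is the long-run concentration $\kappa u_v(s)$.

**Timed releases.** A scenario is a node $v$ and a profile $f=\kappa\mathbf 1_{[a,b]}$, with $\kappa\in[0,1]$ and $0\le a\le b\le H$. Time is measured in reporting steps. At step $t\in\{1,\dots,H\}$, sensor $s$ reads the average $\int_{t-1}^t\chi_s$. Travel times need not be multiples of a step.

A sensor $s$ *detects* a scenario when a reading reaches $F_s$. It detects it *with margin $\gamma$* when a reading reaches $F_s-\gamma$. Throughout, $0<\gamma\le1/2$.

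For timed releases, let $T(\mathcal A,i)\in\{1,\dots,H,\infty\}$ be the first step at which a placement $\mathcal A\subseteq\mathcal S$ detects scenario $i$. Given probabilities $P(i)$ and finite nondecreasing penalties $\pi_i$, the expected penalty and the adversarial score of Krause *et al.* (2008a) are
$$\Pi(\mathcal A)=\sum_iP(i)\,\pi_i(T(\mathcal A,i)),\qquad R_w(\mathcal A)=\min_i\big[\pi_i(\infty)-\pi_i(T(\mathcal A,i))\big].$$
We write $\Pi^\gamma$ and $R_w^\gamma$ for the same quantities when detection has margin $\gamma$.

## Counting distinguishable intrusions

### Mixing is limited

Fix a set $\mathcal A$ of $m\ge1$ nodes, and regard plumes as vectors in $[0,1]^{\mathcal A}$ with the maximum norm $\|\cdot\|$. It is convenient to start the walk of each $s\in\mathcal A$ at a new node, its *port*, which has no incoming arc and moves to $s$ with probability one. The plumes of the ports are the coordinate vectors.

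We measure how far two vectors are from being proportional by
$$\|x\wedge y\|=\max_{s,s'\in\mathcal A}|x(s)y(s')-x(s')y(s)|.$$

**Lemma 1.** *In any mixing network, let walks start at $m$ distinct nodes without incoming arcs, and let $u_v$ be the vector of their probabilities of visiting $v$. Then*
$$\sum_{v,w}W(v,w)\,\|u_v\wedge u_w\|\le2(m-1).$$

The idea is to let the $m$ walks merge when they meet. A change in the direction of the plume forces a chance of a merger, and at most $m-1$ mergers can occur. Equality holds when the walks climb from the leaves of a binary tree to its root. The proofs of all lemmas and theorems follow the references.

### Sustained releases

**Theorem 1.** *Let $\mathcal A$ be a set of $m$ nodes of a mixing network.*

*(a) For $0<\eta<1$, one can find in polynomial time a set $\mathcal B\subseteq[0,1]^{\mathcal A}$ with $\sum_{b\in\mathcal B}\|b\|\le3m/\eta$ and the following property. Every reading vector $\kappa u_v$ is within distance $\eta$ of some $\lambda b$, where $\lambda\in[0,1]$, $b\in\mathcal B$ and $\|b\|\ge\|u_v\|$.*

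*(b) The sustained releases can be partitioned into at most $49m/\gamma^2$ classes, within each of which the readings differ by at most $\gamma$ at every sensor of $\mathcal A$.*

*(c) For every $m\ge2$ and $\gamma\le1/2$, some network with $m$ sensors has at least $\lfloor m/2\rfloor/(4\gamma^2)$ plumes at pairwise distance greater than $\gamma$.*

In particular, suppose that every two of $N$ sustained releases must differ by more than $\gamma$ at some sensor. Then at least $\gamma^2N/49$ sensors are needed, whatever the layout. At fixed precision, no mixing network lets long-run readings identify a source through a code of logarithmic length.

### Timed releases

**Theorem 2.** *For any $m$ nodes of a mixing network, the timed releases can be partitioned into $O(mH^8/\gamma^{11})$ classes, within each of which the readings differ by at most $\gamma$ at each of these nodes and at every step.*

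We have not optimized these exponents, since only the logarithm of $H^8/\gamma^{11}$ enters the placement guarantee.

## Algorithms for placement

### Detecting every sustained release

Our algorithm solves the linear programming relaxation and replaces the fractional solution by a large multiset of sensors. It then repeatedly discards about half of the multiset and repairs any coverage that was lost. By Theorem 1, the number of essentially different scenarios to protect is proportional to the number of remaining sensors. Repairs are therefore cheap.

**Theorem 3.** *Consider sustained releases in a mixing network with all $F_s\ge\tau$, and let $\gamma\le\tau/2$. Suppose some placement detects every scenario, and let $\mathrm{OPT}$ be the least cost of such a placement. A deterministic polynomial-time algorithm finds a placement that detects every scenario with margin $\gamma$ and costs at most*
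$$\Big(\ln\frac1{\tau\gamma}+O\Big(\ln\ln\frac4\gamma\Big)\Big)\mathrm{OPT}.$$

For a fixed threshold, this is the best possible leading term.

**Theorem 4.** *Fix a rational $\tau\in(0,1)$ and $\varepsilon>0$, and let all thresholds equal $\tau$ and all costs equal one. Unless P = NP, no polynomial-time algorithm that receives $\gamma$ as input achieves the conclusion of Theorem 3 with the factor $(1-\varepsilon)\ln(1/\gamma)$. This holds even if $\gamma$ is restricted to lie below any given positive constant.*

The proof encodes an arbitrary set cover instance along a single main. It also shows that some margin is necessary: with no margin, the factor $(1-\varepsilon)\ln|\mathcal I|$ is NP-hard to achieve.

### Expected penalties and adversarial objectives

**Theorem 5.** *Consider timed releases in a mixing network, and let $B$ be a budget. Deterministic polynomial-time algorithms find placements $\mathcal A$ and $\mathcal A'$, each of cost $O(\log(H/\gamma))\,B$, such that*
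$$\Pi^\gamma(\mathcal A)\le\min_{c(\mathcal A^*)\le B}\Pi(\mathcal A^*),\qquad R_w^\gamma(\mathcal A')\ge\max_{c(\mathcal A^*)\le B}R_w(\mathcal A^*).$$

The hidden constant is absolute. The factor does not depend on the number of nodes or scenarios, or on the range of the costs and penalties. Its dependence on $\gamma$ is necessary unless P = NP, since the instances of Theorem 4 can be read as timed instances with $H=1$ and zero travel times.

## Extensions

### Changing flows and short releases

Consider a discrete-time simulation over $H$ steps in which each concentration is a nonnegative combination, of total weight at most one, of values computed before it. This allows changing demands, flow reversals and completely mixed tanks. The pairs (cell, step) then form a mixing network.

An intrusion that sets the value of one cell for one step is a sustained release in this network, and $m$ sensors observe $mH$ of its nodes. Theorem 1(b) therefore gives at most $49mH/\gamma^2$ classes. The proof of Theorem 5 uses the hydraulics only through such a count. Hence Theorem 5 also holds for one-step intrusions under arbitrarily changing flows.

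### Changing flows and long releases

If the flows change and releases are also long, the guarantee fails. Take a hypergraph whose edges are ordered lists of $H$ distinct vertices. Make each vertex a sensor location, and each edge an intrusion node that releases at strength one throughout. During step $t$, open for each vertex $s$ one line of zero travel time. It runs from a reservoir through all edge nodes whose $t$-th vertex is $s$, and ends at $s$. Close all other pipes.

All readings are 0 or 1. With threshold 1, and with or without margin $1/2$, the placements that detect every intrusion are exactly the vertex covers. For fixed $H\ge3$ and $\varepsilon>0$, the smallest such cover is NP-hard to approximate within $H-1-\varepsilon$ (Dinur *et al.*, 2005). This excludes a factor logarithmic in $H$ unless P = NP.

## Conclusions

Under steady, non-recirculating flow with complete mixing, sensors of fixed precision distinguish only linearly many sustained releases, just as they would in a tree. The same holds for timed releases over a fixed horizon. The logarithmic hardness of placement thus depends on concentrations that lie very close to the detection threshold, and a margin in sensitivity removes the dependence on network size.

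Our results are theoretical, the constants in the rounding are large, and we have not run experiments. We do not improve the ratio $1-1/e$ for an unchanged budget and unchanged sensors. It remains open whether the term $\log H$ is needed under steady flow, and whether a count linear in $m$ survives recirculation.

## Proofs

*Proof of Lemma 1.* Let each node $v$ independently choose the arc $v\to w$ with probability $W(v,w)$, and no arc with the remaining probability. Since the network is acyclic, following the chosen arcs from a starting node produces a path with the law of the walk.

The union of the $m$ paths is a forest whose nodes of in-degree zero are the $m$ starts. Its in-degrees $d_w$ therefore satisfy $\sum_w(d_w-1)^+\le m-1$. Call an arc of this forest *merging* if its head has in-degree at least two. Since $d\le2(d-1)$ for $d\ge2$, there are at most $2(m-1)$ merging arcs. It suffices to prove
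$$\Pr[v\to w\text{ is merging}]\ge W(v,w)\,\|u_v\wedge u_w\|.\tag{1}$$

Assume $W(v,w)>0$, so that no path leads from $w$ to $v$. Let $z(s)$ be the probability that the walk from $s$ visits $w$ but not $v$. By the Markov property, $u_w=z+hu_v$, where $h$ is the probability that a walk from $v$ visits $w$. Hence, for starts $s\ne s'$,
$$u_v(s)u_w(s')-u_v(s')u_w(s)=u_v(s)z(s')-u_v(s')z(s).\tag{2}$$

Give each path the product of its arc weights. The first product on the right of (2) is the total weight of the pairs consisting of a path from $s$ to $v$ and a path from $s'$ to $w$ that avoids $v$. The second product is the same with $s$ and $s'$ exchanged. If the two paths of a pair intersect, exchange their portions after the first common node. This is a weight-preserving bijection between the intersecting pairs of the two sums. So only node-disjoint pairs contribute to the difference.

The weight of a disjoint pair is the probability that all its arcs are chosen. Let $E(s,s')$ be the event that the chosen path from $s$ reaches $v$ and the chosen path from $s'$ reaches $w$ without visiting $v$. This event occurs exactly when a disjoint pair of the first sum is chosen, and at most one such pair can be chosen. Thus (2) equals $\Pr E(s,s')-\Pr E(s',s)$, which is at most $\Pr E(s,s')$.

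The event $E(s,s')$ is independent of the choice made at $v$. If it occurs and $v$ chooses $w$, the two paths enter $w$ by different arcs, so $v\to w$ is merging. Maximizing over ordered pairs $(s,s')$ gives (1). □

*Proof of Theorem 1.* (a) Let $J$ initially consist of the $m$ ports. Scan the other nodes $w$ in order of nonincreasing $\|u_w\|$, and add $w$ to $J$ if
$$\|u_v\wedge u_w\|>\eta\|u_v\|\tag{3}$$
for every $v$ already in $J$. Nodes added earlier have norms at least as large, and the left side of (3) is symmetric. So (3) holds for every ordered pair of distinct nodes in the final set $J$.

Now observe the walk only while it is in $J$. Let $W_J(v,w)$ be the probability that $w$ is the next node of $J$ visited after $v$. This defines a mixing network on $J$ with the same plumes, in which the ports have no incoming arcs. Every walk starts in $J$, so $u_w=\sum_{v\in J}W_J(v,w)u_v$ for each $w\in J$ other than a port. Applying the triangle inequality, (3), and Lemma 1 for $W_J$, we get
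$$\sum_{w\in J\text{ not a port}}\|u_w\|\le\sum_{v,w}W_J(v,w)\|u_v\|\le\frac1\eta\sum_{v,w}W_J(v,w)\|u_v\wedge u_w\|\le\frac{2(m-1)}\eta.$$
The ports contribute a further $m$. Hence $\mathcal B=\{u_v:v\in J\}$ has total norm at most $3m/\eta$.

If $w$ was rejected, some $v\in J$ has $u_v\ne0$, $\|u_v\|\ge\|u_w\|$ and $\|u_v\wedge u_w\|\le\eta\|u_v\|$. Choose $s$ with $u_v(s)=\|u_v\|$, and put $\lambda=u_w(s)/u_v(s)\in[0,1]$. For every $s'$,
$$|u_w(s')-\lambda u_v(s')|=\frac{|u_v(s)u_w(s')-u_v(s')u_w(s)|}{\|u_v\|}\le\eta.$$
If $w\in J$, take $b=u_w$ and $\lambda=1$. Multiplying by $\kappa$ proves (a).

(b) Take $\eta=\gamma/4$. On each segment $[0,b]$ with $b\in\mathcal B$, mark the points whose norm is a multiple of $\eta$. This marks at most $1+3m/\eta^2\le49m/\gamma^2$ points. Every reading vector is within $2\eta$ of a marked point. Assigning it to such a point gives classes of diameter at most $4\eta=\gamma$.

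(c) We use the following *single main construction*. Let $0=a_0\le a_1\le\dots\le a_N$ be vectors in $[0,1]^{\mathcal A}$, ordered coordinatewise, and let $\lambda_1,\dots,\lambda_N\in[0,1]$. Create nodes $v_e$ and $w_e$ for $1\le e\le N$, and a reservoir $v_{N+1}$. For $s\in\mathcal A$ and $1\le e\le N$, set
$$W(s,v_e)=a_e(s)-a_{e-1}(s),\qquad W(s,v_{N+1})=1-a_N(s),$$
$$W(v_e,w_e)=\lambda_e,\qquad W(v_e,v_{e+1})=1-\lambda_e,\qquad W(w_e,v_{e+1})=1.$$
Then $u_{v_e}=a_e$ and $u_{w_e}=\lambda_ea_e$. These weights come from a conserved flow: give each sensor unit demand, and let each pipe carry the expected number of the $m$ walks that traverse it.

Let $n=\lceil1/\gamma\rceil-1$, so that $1/n>\gamma$. List the integer pairs $1\le q\le p\le n$ by nondecreasing $q/p$. Apply the construction to two sensors, with vectors $(1,q/p)$ and multipliers $p/n$. This produces all the plumes $(p/n,q/n)$. There are $n(n+1)/2\ge1/(4\gamma^2)$ of them, and they have distance at least $1/n$ from each other and from zero. Take $\lfloor m/2\rfloor$ disjoint copies. □

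*Proof of Theorem 2.* For a release at $v$, the reading of $s$ at step $t$ is $\mathbb E_s\varphi(L_v)$, where
$$\varphi(x)=\kappa\cdot\operatorname{length}\big([t-1,t]\cap[a+x,b+x]\big).$$
This function takes values in $[0,1]$, vanishes for $x\ge H$, and is 1-Lipschitz in each of $x,a,b,\kappa$.

We first discretize the travel times. Let $\delta=1/\lceil32H/\gamma^2\rceil$ and $M=H/\delta=O(H^2/\gamma^2)$. Whenever the walk traverses a pipe, round its travel time $\ell$ to one of the two adjacent multiples of $\delta$, independently and without bias. If $\theta$ is the fractional part of $\ell/\delta$, the variance is $\delta^2\theta(1-\theta)\le\delta\ell$. So along a route of true travel time $L$, the rounded time $L'$ has mean $L$ and variance at most $\delta L$.

If $L\le2H$, then $|\mathbb E\varphi(L')-\varphi(L)|\le\sqrt{2\delta H}$. If $L>2H$, then $\varphi(L)=0$, and Chebyshev's inequality gives $\mathbb E\varphi(L')\le4\delta/L\le\sqrt{2\delta H}$. Rounding therefore changes each reading by at most $\sqrt{2\delta H}\le\gamma/4$.

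Next, form a mixing network on the pairs $(v,r)$ with $0\le r<M$. For $0\le d\le r$, the arc from $(v,r)$ to $(w,r-d)$ has weight $W(v,w)$ times the probability that $\ell(v,w)$ is rounded to $d\delta$. This network is acyclic because the original one is. The walk from $(s,r)$ visits $(v,0)$ with probability $\Pr_s[L'_v=r\delta]$.

Apply Theorem 1(b) to the $mM$ nodes $(s,r)$ with precision $\gamma/(2M)$, and classify each original node $v$ by the plume of $(v,0)$. There are $O(mM^3/\gamma^2)=O(mH^6/\gamma^8)$ classes. For two nodes in one class and any common $\varphi$, the sums $\sum_{r<M}\varphi(r\delta)\Pr_s[L'_v=r\delta]$ differ by at most $\gamma/2$. The true readings therefore differ by at most $\gamma$.

Finally, divide the range of $(a,b,\kappa)$ into $O(H^2/\gamma^3)$ boxes of side $\gamma$. Scenarios with the same node class and the same box have readings within $4\gamma$ of each other. Replacing $\gamma$ by $\gamma/4$ completes the proof. □

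Theorems 3 and 5 share a rounding lemma. Consider a finite set of *requirements* $e$ with scores $g(s,e)$, and write
$$N_\sigma(e)=\{s\in\mathcal S:g(s,e)\ge-\sigma\}.$$
Call the requirements *$K$-groupable* if the following holds. Take any $\eta\in(0,\gamma]$, any $\mathcal A\subseteq\mathcal S$, and any set of requirements whose sets $N_\gamma(e)$ all meet $\mathcal A$. Then one can divide this set, in polynomial time, into at most $K(\gamma/\eta)^{11}|\mathcal A|$ groups, each containing a *leader* $e^*$ such that
$$g(s,e)\ge g(s,e^*)-\eta\quad\text{for all }s\in\mathcal A\text{ and all }e\text{ in the group}.\tag{4}$$

**Lemma 2.** *Let the requirements be $K$-groupable with $K\ge8$. Let $x\in[0,1]^{\mathcal S}$ satisfy $\sum_{s\in N_0(e)}x_s\ge1$ for all $e$, and write $c(x)=\sum_sc(s)x_s$. One can find, deterministically and in polynomial time, a set of cost at most $(\ln K+O(\ln\ln K))\,c(x)$ that meets every $N_\gamma(e)$.*

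*Proof.* **One round.** Let $Y$ be a multiset of locations with at least $D$ copies in $N_\sigma(e)$ for every requirement $e$ that is still active. Let $\eta>0$ with $\sigma+\eta\le\gamma$, and let $1\le D'\le D$, $p\in[0,1]$ and $\alpha\ge0$. Put
$$K'=K(\gamma/\eta)^{11},\qquad\beta=\Pr[\mathrm{Bin}(D,p)<D'].$$
We claim that one can find $Y'\subseteq Y$ and a repair set $Z$ with
$$\alpha\,c(Y')+c(Z)\le(\alpha p+4\beta K')\,c(Y),\tag{5}$$
such that, for each active $e$, the set $N_{\sigma+\eta}(e)$ either meets $Z$ or contains at least $D'$ copies of $Y'$.

List the copies as $y_1,y_2,\dots$ by nonincreasing cost. Let $n(e)$ be the position of the $D$-th copy that lies in $N_\sigma(e)$. For each $j\ge0$, group the active requirements with $2^j\le n(e)<2^{j+1}$, taking for $\mathcal A$ the locations in positions up to $2^{j+1}$. This gives at most $2^{j+1}K'$ groups. The *witnesses* of a group are the first $D$ copies in $N_\sigma(e^*)$, where $e^*$ is its leader. By (4), they lie in $N_{\sigma+\eta}(e)$ for every $e$ in the group.

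Keep each copy in $Y'$ independently with probability $p$. If fewer than $D'$ witnesses of a group are kept, add its last witness to $Z$. This happens with probability $\beta$ and costs at most $c(y_{2^j})$. The expected repair cost, counted with multiplicity, is at most
$$\beta K'\sum_{j:\,2^j\le|Y|}2^{j+1}c(y_{2^j})\le4\beta K'c(Y).$$
The inequality holds because, for $j\ge1$, each of the $2^{j-1}$ copies in positions $(2^{j-1},2^j]$ costs at least $c(y_{2^j})$, and the term $j=0$ can be charged to $y_1$.

Thus (5) holds in expectation. The conditional expectations of its left side are weighted sums of binomial probabilities, and can be computed in polynomial time. Fixing the copies one at a time therefore achieves (5) deterministically. Requirements with $Z\cap N_{\sigma+\eta}(e)\ne\emptyset$ become inactive.

**The schedule.** Let $\Lambda=\lceil\ln K\rceil$ and $D_r=2^rC\Lambda^3$, where $C$ is a sufficiently large absolute integer constant. Let $R\ge0$ be least with $D_R\ge\Lambda|\mathcal S|$. Start with the multiset $Y_R$ containing $\lfloor(D_R+|\mathcal S|)x_s\rfloor$ copies of each $s$. It has at least $D_R$ copies in every $N_0(e)$, and
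$$c(Y_R)\le(1+1/\Lambda)D_R\,c(x).$$

Perform rounds $r=R,\dots,0$ with $D=D_r$ and $\eta=\gamma2^{-r-1}$. The margins sum to less than $\gamma$, and $K'$ equals $K_r=2^{11(r+1)}K$.

For $r\ge1$, use $D'=D_{r-1}$ and $p_r=\frac12\big(1+\frac1{\Lambda r^2}\big)$. Hoeffding's inequality gives
$$\beta_r\le\exp(-C\Lambda2^{r-1}/r^4)\le\exp(-C\Lambda r/300).$$
Since $K\le e^\Lambda$, a large enough $C$ ensures that $\sum_{r\ge1}4\beta_rK_rD_r\le1$.

For $r=0$, use $D'=1$ and $p_0=\lceil\ln(K_0D_0)\rceil/D_0$, which is at most one for large $C$. Then $\beta_0\le1/(K_0D_0)$.

Output the final survivors together with all repair sets. This set meets every $N_\gamma(e)$.

**The cost.** Define $\alpha_{-1}=1$ and $\alpha_r=p_r\alpha_{r-1}+4\beta_rK_r$, and use $\alpha=\alpha_{r-1}$ in round $r$. Chaining (5) bounds the cost of the output by $\alpha_Rc(Y_R)$. Because $p_r\ge1/2$ for $r\ge1$,
$$\alpha_R\le\Big(\prod_{r=1}^Rp_r\Big)\Big(\alpha_0+\sum_{r=1}^R2^r\cdot4\beta_rK_r\Big).$$
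Moreover, $2^R\prod_{r=1}^Rp_r=1+O(1/\Lambda)$ and $D_0\alpha_0\le\lceil\ln(K_0D_0)\rceil+4$. The cost is therefore at most
$$(1+O(1/\Lambda))\big(\lceil\ln(K_0D_0)\rceil+5\big)c(x)=(\Lambda+O(\ln\Lambda))\,c(x).\qquad\square$$

*Proof of Theorem 3.* Each scenario $e=(v,\kappa)$ is a requirement, with $g(s,e)=\kappa u_v(s)-F_s$. We show that these requirements are $K$-groupable for $K=12/(\tau\gamma)$.

Given $\mathcal A$ and $\eta$, apply Theorem 1(a) with precision $\eta/2$, and group the scenarios by their vector $b$. If $N_\gamma(e)$ meets $\mathcal A$, then $\|b\|\ge\|u_v\|\ge\tau-\gamma\ge\tau/2$. The total norm of $\mathcal B$ is at most $6|\mathcal A|/\eta$, so the number of groups is at most
$$\frac{12|\mathcal A|}{\tau\eta}=K\,\frac\gamma\eta\,|\mathcal A|.$$
In each group, choose as leader a scenario with the smallest multiplier $\lambda$. Since $b\ge0$ and each approximation errs by at most $\eta/2$, condition (4) holds.

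Now minimize $c(x)$ subject to the constraints of Lemma 2. This linear program has value at most $\mathrm{OPT}$. Lemma 2 gives the stated bound, because $K\le6/\gamma^2$. □

*Proof of Theorem 4.* Dinur and Steurer (2014) show that, for every $\varepsilon'>0$, set cover on $N$ elements is NP-hard to approximate within $(1-\varepsilon')\ln N$. Given an instance with elements $1,\dots,N$, create one sensor location $s$ for each set. Put $\delta=(1-\tau)/N$, and apply the single main construction with
$$a_e(s)=\tau+\big(e-1+\mathbf 1[e\in s]\big)\delta,\qquad\lambda_e=\frac\tau{\tau+e\delta}\qquad(1\le e\le N).$$
The vectors $a_e$ are nondecreasing and bounded by one. The scenarios are releases of strength one at $w_1,\dots,w_N$.

If $e\in s$, then $u_{w_e}(s)=\tau$. Otherwise,
$$u_{w_e}(s)=\tau-\frac{\tau\delta}{\tau+e\delta}\le\tau-\tau\delta.$$
Set $\gamma=\tau\delta/2$. With or without this margin, the placements that detect every scenario are exactly the set covers.

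For fixed $\tau$ we have $\ln(1/\gamma)=\ln N+O(1)$. So for large $N$, a factor $(1-\varepsilon)\ln(1/\gamma)$ would approximate set cover within $(1-\varepsilon/2)\ln N$. Instances with bounded $N$ can be solved exactly. □

*Proof of Theorem 5.* The requirements are the pairs $e=(i,t)$ with $i\in\mathcal I$ and $1\le t\le H$. Let $g(s,e)$ be the largest reading of $s$ in scenario $i$ up to step $t$, minus $F_s$. Thus $N_\sigma(i,t)$ consists of the locations that detect $i$ by step $t$ with margin $\sigma$.

To group a set of requirements, greedily choose a maximal set of leaders whose score vectors on $\mathcal A$ have pairwise distance greater than $\eta$. Assign each requirement to a leader within distance $\eta$. No two leaders share both their step $t$ and their class in Theorem 2 at precision $\eta$. Hence the requirements are $K$-groupable with $K=O(H^9/\gamma^{11})$, and Lemma 2 loses a factor $O(\log(H/\gamma))$.

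**Adversarial score.** If the optimal score is zero, any placement attains it. Otherwise it is one of the positive numbers $\rho=\pi_i(\infty)-\pi_i(t)$. For each such $\rho$, let $t_i$ be the last step with $\pi_i(\infty)-\pi_i(t_i)\ge\rho$, and discard $\rho$ if some $t_i$ does not exist. A placement has score at least $\rho$ exactly when it meets every $N_0(i,t_i)$. Take the largest $\rho$ for which these sets have a fractional cover of cost at most $B$. This $\rho$ is at least the optimal score. Rounding the cover by Lemma 2 gives $\mathcal A'$.

**Expected penalty.** Discard all locations of cost greater than $B$. Put $\omega_{(i,t)}=P(i)(\pi_i(t+1)-\pi_i(t))\ge0$, where $\pi_i(H+1)$ stands for $\pi_i(\infty)$. Then
$$\Pi(\mathcal A)=\sum_iP(i)\pi_i(1)+\sum_e\omega_e\,\mathbf 1[\mathcal A\cap N_0(e)=\emptyset],\tag{6}$$
and $\Pi^\gamma$ is given by the same formula with $N_\gamma$.

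Write $\xi_e=\sum_{s\in N_0(e)}x_s$. By linear programming, minimize $\sum_e\omega_e(1-\xi_e)^+$ over $x\in[0,1]^{\mathcal S}$ with $c(x)\le B$. The minimum $V$ is at most the last sum in (6) for every placement of cost at most $B$.

Let $z_s=\min(1,2x_s)$. Call $e$ *heavy* if $\xi_e\ge1/2$, and *light* otherwise. The vector $z$ fractionally covers the heavy requirements. Lemma 2 therefore gives a set $\mathcal A_1$ of cost $O(\log(H/\gamma))B$ that meets $N_\gamma(e)$ for every heavy $e$.

For the light requirements, define
$$\Psi(z)=\sum_{e\text{ light}}\omega_e\prod_{s\in N_0(e)}(1-z_s).$$
Each product is at most $\exp(-2\xi_e)$, and $\exp(-2\xi)\le1-\xi$ on $[0,1/2]$. Hence $\Psi(z)\le V$.

We round $z$ by the pipage method (Ageev and Sviridenko, 2004). First raise all coordinates of cost zero to one. While two coordinates are fractional, consider the line on which one increases, the other decreases, and $c(z)$ stays constant. Along this line, $\Psi$ is a polynomial of degree at most two with nonpositive quadratic coefficient. So we can move in one of the two directions until a coordinate becomes integral, and end with no larger value of $\Psi$. Finally, raise the last fractional coordinate, if there is one.

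Raising a coordinate never increases $\Psi$. We thus obtain a set $\mathcal A_2$ of cost at most $3B$ with $\Psi(\mathbf 1_{\mathcal A_2})\le V$. For $\mathcal A=\mathcal A_1\cup\mathcal A_2$, we conclude that
$$\Pi^\gamma(\mathcal A)\le\sum_iP(i)\pi_i(1)+V\le\min_{c(\mathcal A^*)\le B}\Pi(\mathcal A^*).\qquad\square$$
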